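# A SIMPLE ANALYSIS OF WANG'S PRINCIPAL PIVOTING SCHEME FOR ROW SUFFICIENT BOX LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

### Abstract

Wang gave a principal pivoting scheme for box linear complementarity problems (BLCPs) with row sufficient matrices. He showed that it is finite under a nondegeneracy assumption, and that its answer is correct whenever it stops. This paper gives a simpler, self-contained proof of these statements, for arbitrary finite, infinite or coinciding bounds. The case analysis in the proof of correctness is replaced by one inequality, the monotonicity of the kilter curve. No result on sufficient matrices is quoted.

**Keywords** Box linear complementarity problem, Row sufficient matrix, Principal pivoting, Monotonicity

**MR Subject Classification** 90C33, 90C20

## §1. Introduction

Principal pivoting was applied to BLCPs with $P$-matrices by Judice and Pires [7], who built on Murty's method [11] for the ordinary linear complementarity problem (LCP). For the LCP, Cottle [2] showed that principal pivoting needs only row sufficiency, a notion due to Cottle, Pang and Venkateswaran [3]. (A square matrix $M$ is *row sufficient* if the products $u_k(u^\top M)_k$ can all be nonpositive only when they are all zero.) Wang [13] combined principal pivots with an artificial variable in the manner of Lemke [9], and so obtained a scheme for all row sufficient BLCPs. Other pivoting methods cover general polyhedra, under different hypotheses on the matrix [1, 8].

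The main point in the analysis of Wang's scheme is that an unblocked "drive" proves the problem unsolvable. The proof in [13] quotes two properties of row sufficient matrices from [2, 3] and constructs an auxiliary point. It then distinguishes, for the blocking index and for each other index, which variable is basic and which bound is involved. We show that neither the auxiliary point nor these distinctions are needed. One compares the ray of the drive with a supposed solution, using an inequality that does not distinguish the two variables of a pair or the two bounds.

The ingredients are classical. The monotone kilter curve goes back to Minty [10] and Fulkerson [5]; see also Rockafellar [12]. Reading unsolvability from one row of the dictionary is Cottle's idea for the LCP [2]. Our finiteness proof is the usual counting argument, also used in [13], here with an explicit bound. What we contribute is the use of monotonicity in the proof of Theorem 2.2.

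Let $N=\{1,\dots,n\}$, $c\in R^N$, $a\in(R\cup\{-\infty\})^N$ and $b\in(R\cup\{+\infty\})^N$, with $a\le b$. The pair $(x_k,y_k)\in R^2$ is *in kilter* if it lies on the curve $\Gamma_k$ defined by

$$a_k\le x_k\le b_k,\qquad y_k>c_k\Rightarrow x_k=a_k,\qquad y_k<c_k\Rightarrow x_k=b_k .$$

A *principal dictionary* (PD) is a system

$$w=Mz+q,$$

in which, for each $k$, one of the variables $x_k,y_k$ is the *basic* variable $w_k$ and the other is the *nonbasic* variable $z_k$. The BLCP asks for a solution of a given PD with all pairs in kilter.

If the principal submatrix of $M=[m_{kl}]$ on $S\subseteq N$ is nonsingular, a *pivot on $S$* exchanges $w_k$ and $z_k$ for all $k\in S$ and gives an equivalent PD. The same letters always denote the current PD. **Throughout, the matrix of the given PD is assumed to be row sufficient.**

We need two properties.

**Property 1.1.** *Any two points of $\Gamma_k$ satisfy $(x_k-x_k')(y_k-y_k')\le0$. Equivalently, in every PD,*

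$$(z_k-z_k')(w_k-w_k')\le 0 .$$

**Proof.** Say $y_k>y_k'$. Then $y_k>c_k$ or $y_k'<c_k$, so $x_k=a_k$ or $x_k'=b_k$. Either way, $x_k\le x_k'$. ∎

The second property is known [2, 3]. The test vector in its proof is the standard one; see [4, §2] for a recent account.

**Property 1.2.** *In every PD obtained by pivoting, $m_{ii}=0$ and $m_{ij}\ne0$ imply $m_{ij}m_{ji}<0$.*

**Proof.** In the linear form $u^\top(Mz-w)$, the coefficients of $x_k$ and $y_k$ have product $-u_k(u^\top M)_k$, whichever of the two is basic. Pivoting only recombines the equations, so all PDs give the same set of forms. Hence the current $M$ is row sufficient.

Now take $u=e_j-\lambda m_{ij}e_i$, where $e_i,e_j$ are unit vectors. The products $u_k(u^\top M)_k$ vanish for $k\ne i,j$, and the other two are

$$-\lambda m_{ij}m_{ji}\qquad\text{and}\qquad m_{jj}-\lambda m_{ij}^2 .$$

For large $\lambda>0$ the second is negative, so the first is positive. ∎

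## §2. The Scheme

We restate the scheme of [13]. The variable $x_k$ is *fixed* if $a_k=b_k$, and $y_k$ is *fixed* if both bounds are infinite. In these cases $\Gamma_k$ is the line on which the fixed variable has its *prescribed value*, $a_k$ or $c_k$ respectively. Every other $\Gamma_k$ is a staircase. Its sides lie on the lines $x_k=a_k$, $y_k=c_k$, $x_k=b_k$, and its corners are $(a_k,c_k)$ and $(b_k,c_k)$; an infinite bound contributes no side or corner.

The PD is first prepared as follows. Suppose that $w_i$ is fixed, $z_j$ is not, and $m_{ij}\neq0$. Pivot on $\{i\}$ if $m_{ii}\ne0$, and otherwise on $\{i,j\}$, which Property 1.2 permits. The fixed variable $w_i$ becomes nonbasic, and no fixed variable becomes basic. So after at most $n$ repetitions,

$$\text{fixed basic variables depend only on fixed nonbasic variables.}\tag{2.1}$$

**Step 0 (Initial Step).** Give each nonbasic $y_k$ the value $c_k$. Give each nonbasic $x_k$ the value of one of its finite bounds, or any value if it has none. Compute $w$. If a fixed basic variable misses its prescribed value, report that there is no solution. If all pairs are in kilter, report $(x,y)$. Otherwise extend the PD to

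$$w=Mz+q+tp,\tag{2.2}$$

choosing $p\in R^N$ and $t>0$ so that, with $z$ unchanged, all pairs are in kilter. (This is possible because each $z_k$ is the corresponding coordinate of some point of $\Gamma_k$.)

**Step 1 (Major Step).** With $z$ constant, lower $t$ as long as all pairs stay in kilter. If $t$ reaches $0$, report $(x,y)$. Otherwise some $w_i$ *blocks*: its further motion would take its pair out of kilter.

- If $m_{ii}\ne0$, pivot on $\{i\}$ and repeat Step 1.
- If $m_{ii}=0$, put $\sigma=1$ if $x_i=a_i$ and $\sigma=-1$ if $x_i=b_i$, and go to Step 2.

**Step 2 (Transitional Step).** With $t$ and the other nonbasic variables constant, *drive* $z_i$ in the direction $\sigma$ as long as all pairs stay in kilter.

- If nothing blocks, report that there is no solution.
- If $z_i$ blocks, go to Step 1.
- If $w_j$ blocks and $m_{ij}=0$, pivot on $\{j\}$ and repeat Step 2.
- If $w_j$ blocks and $m_{ij}\ne0$, pivot on $\{i,j\}$ and go to Step 1.

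Ties between blocking variables are broken arbitrarily. A *move* is one lowering of $t$ or one drive. As in [13], the *nondegeneracy assumption* is that no move has length zero.

We call the nonbasic variables *held*, except that during Step 2 we call $w_i$ held in place of $z_i$. The next lemma collects the routine checks on the scheme.

**Lemma 2.1.** *The steps can always be carried out, and:*

(i) *A pair containing a fixed variable never blocks.*

(ii) *Held variables are constant during a move. In a pair without a fixed variable, the held one is $x_k=a_k$, $x_k=b_k$ or $y_k=c_k$.*

(iii) *Throughout Step 2, $m_{ii}=0$, $t>0$ and $\sigma p_i>0$.*

**Proof.** We use induction on the number of moves.

(i) A fixed basic $w_k$ has its prescribed value both at $t=0$ and at the initial $t>0$, so $p_k=0$. By (2.1), its row involves only fixed nonbasic variables. Drives and pivots concern only pairs that have blocked. So, as long as (i) has held, such rows are unchanged and no fixed variable moves. Hence (i) holds for the next move.

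(ii) Step 2 is entered with $m_{ii}=0$, and a pivot on $\{j\}$ with $m_{ij}=0$ leaves row $i$ unchanged. So $w_i$ is constant in a drive. The listed values are those assigned in Step 0. A pair with such a held value stays on one side of its staircase, and can therefore block only at a corner. After any block, the only change among the held variables is that the blocking variable replaces its partner. This happens at a corner, so (ii) persists.

(iii) Step 2 is thus entered at a corner of $\Gamma_i$, so $\sigma$ is well defined. From that corner, either variable can move in the direction $\sigma$ while staying on $\Gamma_i$. But $w_i$ blocked while moving in the direction $-p_i$, at some $t>0$. Hence $\sigma p_i>0$. Neither $t$ nor row $i$ changes during Step 2.

Finally, if $w_j$ blocks a drive, then $m_{ji}\ne0$. If $m_{ij}=0$, Property 1.2 with $i$ and $j$ interchanged gives $m_{jj}\ne0$. If $m_{ij}\ne0$, the submatrix on $\{i,j\}$ has determinant $-m_{ij}m_{ji}\ne0$. So all pivots are possible. ∎

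**Theorem 2.1.** *For a row sufficient BLCP, under the nondegeneracy assumption, the scheme stops after at most $2\cdot3^n+1$ moves.*

**Proof.** By Lemma 2.1, there are at most $3^n$ choices of the held variables and their values. Such a choice determines the line of solutions of (2.2) along which the move runs. Indeed, in Step 1 it leaves only $t$ free. In Step 2 it determines $t$ through row $i$, since $m_{ii}=0\ne p_i$, and leaves only $z_i$ free.

The points of this line with all pairs in kilter form an interval, and a blocked move stops at one of its ends. So there are at most $2\cdot3^n$ stopping points. None is reached twice, because $t$ strictly decreases in Step 1, while during a stay in Step 2 it is constant and $\sigma z_i$ strictly increases. An unblocked move ends the scheme. ∎

**Theorem 2.2.** *For a row sufficient BLCP, with or without degeneracy, the report of the scheme is correct whenever it stops.*

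**Proof.** A reported $(x,y)$ is in kilter and satisfies the PD with $t=0$, so it is a solution. A negative report in Step 0 is correct by (2.1), because the fixed nonbasic variables there have the values that they must have in any solution.

Now suppose that the drive of $z_i$ from the point $(z,w,t)$ is unblocked, and that $(z',w')$ solves the BLCP. Put $\Delta z=z-z'$ and $\Delta w=w-w'$. Driving a distance $s\ge0$ adds $s\sigma$ to $z_i$ and $s\sigma m_{ki}$ to each $w_k$, and all pairs stay in kilter. Since $m_{ii}=0$, Property 1.1 gives

$$(\Delta z_i+s\sigma)\,\Delta w_i\le0,\qquad \Delta z_k\,(\Delta w_k+s\sigma m_{ki})\le0\quad(k\ne i).$$

Letting $s\to\infty$, we obtain

$$\sigma\,\Delta w_i\le0,\qquad \sigma m_{ki}\,\Delta z_k\le0\quad(k\neq i).\tag{2.3}$$

By Property 1.2, each nonzero $m_{ik}$ has the sign opposite to that of $m_{ki}$. So $\sigma m_{ik}\Delta z_k\ge0$ for all $k$. Row $i$ of (2.2) and Lemma 2.1(iii) now yield

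$$0\ \ge\ \sigma\,\Delta w_i\ =\ \sum_{k\in N}\sigma m_{ik}\,\Delta z_k+t\,\sigma p_i\ >\ 0,$$

a contradiction. ∎

**Remark 2.1.** Each inequality in (2.3) involves a single pair $(x_k',y_k')$, is affine in that pair, and holds at every point of $\Gamma_k$. It therefore holds on the convex hull of $\Gamma_k$. So an unblocked drive shows more: the given PD has no solution with each pair in the convex hull of its kilter curve. For the LCP this hull is the nonnegative quadrant, and one recovers the infeasibility conclusion familiar from [2].
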